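# Best of both worlds for convex losses: Identification in hindsight has a threshold at dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to identify an $\varepsilon$-minimizer of the average of $n$ convex Lipschitz losses in dimension $d$, given one noisy evaluation of each. If the losses do not change, about $\varepsilon^{-2}$ rounds suffice. We ask: *Can a learner keep this stochastic rate if its answer must also be reliable when the losses are adversarial?* The answer is yes if and only if $d\le5$. Up to logarithmic factors, the best stochastic complexity of a robust learner is $\varepsilon^{-\gamma_d}$, where
$$\gamma_d=\max\Big\{2,\ \frac{3(d+3)}{d+7}\Big\}.$$
The lower bound holds on every convex body and needs only one change of the loss. We match it with a learner that also has the optimal adversarial error exponent. The same $\gamma_d$ gives the number of rounds needed on stochastic data to certify a recommendation without assuming stationarity. In high dimension, this number is $\varepsilon^{-3}$ up to a polynomial in $d$.

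## 1. Introduction

Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018) proposed a version of best-arm identification that remains meaningful when rewards change arbitrarily. The learner must name the arm that would have performed best had it been used in every round. They asked whether one learner can be optimal for both stochastic and adversarial rewards, the **best of both worlds (BOB)** question. For $K$ unrelated arms, they showed that robustness costs a factor of order $\sqrt K$ on certain gap profiles, and nothing when all gaps are equal.

Many experiments tune a vector of continuous parameters, such as prices or doses. The standard model is bandit convex optimization, in which round $t$ has a convex loss $f_t$ that the learner evaluates at one point. For cumulative regret, an adversary does not change the rate in the horizon: regret $\mathrm{poly}(d)\sqrt n$ is attainable in both worlds, up to logarithms. One might therefore expect robust identification to be free as well.

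Low regret, however, only concerns the sequence of points that were played. It does not say how the final recommendation would have performed in the early rounds, and those rounds cannot be measured again. The learner has to collect evidence about its recommendation before it knows what the recommendation will be. We determine what this costs.

**Our contributions.** Say that a learner has complexity $H$ if its probability of error decays like $\exp(-n/H)$. For fixed $d$ and up to logarithms in $1/\varepsilon$, the optimal complexities are as follows.

| Losses | Requirement on the learner | Complexity |
|---|---|---|
| stochastic | none | $\varepsilon^{-2}$ |
| stochastic | also reliable on adversarial losses | $\varepsilon^{-\gamma_d}$ |
| adversarial | none | $\varepsilon^{-(d/2+2)}$ |

The middle row is our main result (Theorems 3 and 4). It shows that robustness is free up to dimension five. From dimension six on it changes the polynomial rate, with $\gamma_6=27/13$ and $\gamma_d\to3$. Theorem 6 attains the limiting rate $\varepsilon^{-3}$ with polynomial dependence on $d$.

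The first row is the classical rate. We establish the last row in Section 3, because it sets the adversarial benchmark and supplies a subroutine.

**Related work.** Xiong et al. (2024) and Maynard-Zhang et al. (2026) study identification in hindsight for linear bandits. Fiez et al. (2024) motivate the objective from industrial experiments. The closest work on continuous domains is by Gabillon et al. (2020), who study stochastic and non-stochastic simple regret without convexity. They note that its relation to cumulative regret is unclear in the non-stochastic case.

For convex losses, $\sqrt n$ regret was obtained in the stochastic case by Agarwal et al. (2013). In the adversarial case it was obtained by Bubeck and Eldan (2018) and Bubeck, Lee and Eldan (2017), with later improvements by Fokkema et al. (2024) and Bakhtiari et al. (2026). We are not aware of earlier bounds on the price of robust identification for convex losses.

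We borrow several ideas. The change of environment after a short prefix comes from the lower bound of Abbasi-Yadkori et al. (2018), and separating search from verification follows Karnin (2016). Our polytopes are built as by Dudley (1974) and Bronshtein and Ivanov (1975). Our simplices are akin to the barycentric spanners of Awerbuch and Kleinberg (2004). The subroutine of Section 3 runs exponential weights on the widths of confidence brackets, as Okoroafor et al. (2023) did for monotone functions. Simchowitz et al. (2018) study adaptive uniform estimation of a fixed convex function of one variable.

## 2. Problem formulation for adversarial and stochastic losses

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal K$ be a known convex body with $rB\subseteq\mathcal K\subseteq B$. Let $\mathcal F$ be the set of convex $1$-Lipschitz functions $\mathcal K\to[-1,1]$.

The learner is given $n$ and $\varepsilon\in(0,1]$. In round $t$ it picks $X_t\in\mathcal K$ and observes $Y_t=f_t(X_t)+\xi_t$. The noise $\xi_t$ is a fresh draw from a law that depends only on $(t,X_t)$ and satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$. Zero noise is allowed, and our lower bounds use standard Gaussian noise. After round $n$, the learner recommends $\hat x\in\mathcal K$.

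**Adversarial case.** An arbitrary sequence $\mathbf f\in\mathcal F^n$ is fixed before the game. Put
$$\bar f=\frac1n\sum_{t=1}^nf_t,\qquad \Delta(x)=\bar f(x)-\min_{\mathcal K}\bar f,\qquad e_{\mathbf f}=\mathbb P\big(\Delta(\hat x)>\varepsilon\big).$$

**Stochastic case.** All the $f_t$ equal one $f\in\mathcal F$, and we write $e_f$. This covers exact evaluations of i.i.d. random functions in $\mathcal F$ with mean $f$.

**Certificates.** The learner may also output a bit $A$, where $A=1$ means that it certifies $\hat x$. Define
$$e^-_{\mathbf f}=\mathbb P\big(A=1\text{ and }\Delta(\hat x)>\varepsilon\big),\qquad e^+_{\mathbf f}=\mathbb P\big(A=0\text{ or }\Delta(\hat x)>\varepsilon\big).$$
Then $e^-\le e\le e^+$. A learner without certificates is treated as having $A\equiv1$, in which case the three errors coincide.

**Notions of complexity.** We set
$$H_{\rm STO}=\varepsilon^{-2},\qquad H_{\rm BOB}=\varepsilon^{-\gamma_d},\qquad H_{\rm ADV}=\varepsilon^{-(d/2+2)}.$$
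Positive constants $c,C$ depend only on $r$, so they are universal for the ball. Constants $c_d,C_d$ may also depend on $d$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors $C_d\log^{C_d}(3/\varepsilon)$, which do not depend on $n$.

## 3. General adversarial case: The optimal rate depends on the dimension

**Theorem 1 (Upper bound in the adversarial case).** There is a learner, TILT, such that for every $\mathbf f\in\mathcal F^n$,
$$e_{\mathbf f}\le(C/\varepsilon)^d\exp\big(-n(c\varepsilon)^{d/2+2}\big).$$

**Sketch of the proof** *(full proof in Appendix A)*: Averaging a convex loss around a point $x$ overestimates its value at $x$. Comparing two such averages gives an observable bound on the bias. TILT keeps exponential weights on the points whose accumulated bound is large. It then chooses Gibbs distributions whose weighted bias is small for every convex loss. A random linear tilt of the Gibbs distribution dominates all of them within a factor $(C/\varepsilon)^{d/2}$, and this factor controls the variance.

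**Theorem 2 (Lower bound in the adversarial case).** For $\varepsilon\le c$, $n\ge2$ and any learner, some $\mathbf f\in\mathcal F^n$ satisfies
$$e_{\mathbf f}\ge\tfrac14\exp\big(-n(C\varepsilon)^{d/2+2}\big).$$

**Sketch of the proof** *(full proof in Appendix C)*: In the first half of the game, the loss is a paraboloid, possibly altered on a rarely visited ball of radius of order $\sqrt\varepsilon$. In the second half, a linear loss moves the overall minimizer into that ball.

## 4. The best of both worlds challenge for convex losses

**Why not run two learners?** One could run TILT next to a stochastic optimizer and let TILT overrule it. A mistaken veto then has probability about $\exp(-n/H_{\rm ADV})$, which destroys the stochastic exponent. Without a veto, the learner inherits the optimizer's failures on adversarial losses. We need a test that is valid for every sequence and accepts quickly on stochastic ones. The next theorem limits how quickly any such test can accept.

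**Theorem 3 (Lower bound for the BOB challenge).** Let $d\ge1$, $n\ge1$ and $\varepsilon\le c$. For any learner, there are a stochastic problem $f$ and a sequence $\mathbf g\in\mathcal F^n$ with at most one change of loss such that
$$e^-_{\mathbf g}\le\tfrac12\quad\Longrightarrow\quad e^+_f\ge\tfrac15\exp\big(-Cn/H_{\rm BOB}\big).$$

**Sketch of the proof** *(full proof in Appendix D)*: Start from a loss that is flat on a ball except for ramps of height about $s$, placed on $M\approx s^{-(d-1)/2}$ caps. The stochastic problem removes one ramp and adds a slope $\eta\approx\varepsilon/s$ toward the freed cap. All its $\varepsilon$-minimizers then lie in that cap.

The adversary plays the starting loss for about $\eta n$ rounds and the stochastic loss afterward. This prefix is long enough to make the whole cap bad in hindsight. For a rarely visited cap, the relative entropy between the two games is of order $\eta n(\eta^2+s^2/M)$. The two terms balance at $s\approx\varepsilon^{4/(d+7)}$, where the total is of order $n\varepsilon^{3(d+3)/(d+7)}$.

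**Remark.** There are three regimes.

- **Low dimension.** For $d\le5$, we have $H_{\rm BOB}=H_{\rm STO}$.
- **Fixed $d\ge6$.** Robustness costs a factor $H_{\rm BOB}/H_{\rm STO}=\varepsilon^{-(d-5)/(d+7)}$.
- **High dimension.** For $d\ge\log(1/\varepsilon)$, we have $H_{\rm BOB}\ge e^{-12}\varepsilon^{-3}$. The constants of Theorem 3 do not depend on $d$.

## 5. A robust algorithm for stochastic & adversarial losses

Our learner, AUDIT, bounds the past loss of a point that it has not yet chosen. It measures the vertices of polytopes that will turn out to contain that point, or nearly so. By convexity, the worst vertex bounds the loss inside the polytope, whatever the adversary does.

Let $\alpha=\varepsilon/12$. Group the rounds into $T=\lfloor n/4\rfloor$ blocks of four. Before each block, each of four tasks chooses a point, and a fresh uniform permutation assigns the four rounds to the tasks.

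Divide the blocks into consecutive phases $0,\dots,J$, where $J=\lceil\log_2(1/\alpha)\rceil$. For $j<J$, phase $j$ has accuracy and length
$$h_j=2^{-j},\qquad T_j=\Big\lfloor\frac{\alpha T}{3^{d+1}Jh_j}\Big\rfloor.$$
Phase $J$ has accuracy $h_J=\alpha$ and contains the remaining $T_J\ge T/2$ blocks.

> **The AUDIT algorithm**
>
> ▸ **Search**, acting as if the losses were stochastic. For $1\le j<J$, use phase $j-1$ to compute a finite set $V_j$, a point $z_j$ and a weight $\sigma_j$ (Proposition 13 with $h=h_j$). Use phase $J-1$ to compute an $\alpha/4$-minimizer $x^\circ$. Set
> $$\tilde x=\Big(1-\sum_j\sigma_j\Big)x^\circ+\sum_j\sigma_jz_j,\qquad V_J=\{\tilde x\}.$$
>
> ▸ **Check.** In phase $j\ge1$, play uniformly on $V_j$. Let $\hat G_j(v)$ be $|V_j|$ times the sum of this task's observations at $v$ during the phase. Set
> $$U=\frac1T\Big(T_0+\sum_{j=1}^J\max_{v\in V_j}\hat G_j(v)\Big).$$
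>
> ▸ **Compete.** Run interleaved copies of an adversarial regret minimizer. Let $R$ be a median of their average observed losses (Lemma 14).
>
> ▸ **Fall back.** Run TILT on halved observations, with accuracy $\varepsilon/4$.
>
> **Recommend** $\tilde x$ and certify it if $U\le R+3\alpha$ and $\operatorname{dist}(\tilde x,\operatorname{conv}V_j)\le h_j$ for all $j\ge1$. Otherwise recommend the output of TILT, without a certificate.

**Theorem 4 (Upper bounds for AUDIT).** There is $P=\tilde O(1)$ such that, for every $n$, every stochastic problem $f$ and every $\mathbf f\in\mathcal F^n$,
$$e^+_f\le2\exp\Big(-\frac n{PH_{\rm BOB}}\Big),\qquad e^-_{\mathbf f}\le2\exp\Big(-\frac n{PH_{\rm BOB}}\Big),$$
$$e_{\mathbf f}\le(C/\varepsilon)^d\exp\Big(-\frac{c_dn}{H_{\rm ADV}}\Big).$$

**Sketch of the proof** *(full proof in Appendix E)*: Up to $O(\alpha)$, the statistic $R$ is a lower bound on $\min\bar f$ for every sequence. When the distance conditions hold, $U$ is likewise an upper bound on $\bar f(\tilde x)$. So certificates are valid.

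For acceptance on a stochastic problem, a phase that occupies a fraction $\alpha/h$ of the game needs a polytope whose vertices have gap $O(h)$. Approximating a convex set to precision $\zeta$ takes about $\zeta^{-(d-1)/2}$ vertices, and each vertex costs $h^{-2}$ samples. The Lipschitz property allows $\zeta=h$.

A coarser precision $\zeta=s$ is possible if we first locate the set of points with gap at most $\alpha/s$. This costs $s^2/\alpha^2$ samples. We then move the recommendation a fraction $s$ of the way toward the center of that set, which puts it inside the polytope. Taking the cheaper option for each $h$, and then the worst $h$, gives exactly $\gamma_d$.

**Corollary 5.** Fix $d$ and $\mathcal K$. Up to logarithmic factors in $1/\varepsilon$:

1. Among learners whose worst-case adversarial error tends to zero as $n\to\infty$, the optimal stochastic complexity is $H_{\rm BOB}$. The optimal complexities $H_{\rm STO}$ and $H_{\rm ADV}$ can be attained together if and only if $d\le5$.
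2. The smallest budget at which a learner can have $e^-_{\mathbf f}\le1/10$ on all sequences and $e^+_f\le1/10$ on all stochastic problems is $H_{\rm BOB}$.

*Proof.* For the first claim, apply Theorem 3 with $A\equiv1$, let $n\to\infty$, and compare with Theorems 2 and 4. Appendix F shows that $H_{\rm STO}$ is attainable, and the first paragraph of Appendix D shows that it cannot be improved. The second claim follows directly from Theorems 3 and 4. ∎

The factor $P$ in Theorem 4 grows quickly with $d$. A variant with two phases avoids this.

**Theorem 6 (High dimension).** Let $P'=Cd^8\log^C(3d/\varepsilon)$. There is a learner such that, for every stochastic $f$ and every $\mathbf f\in\mathcal F^n$,
$$\max\{e^+_f,e^-_{\mathbf f}\}\le2\exp(-n\varepsilon^3/P'),\qquad e_{\mathbf f}\le e^-_{\mathbf f}+(C/\varepsilon)^d\exp\big(-n(c\varepsilon)^{d/2+2}\big).$$

The proof is in Appendix F. By Theorem 3, this stochastic complexity is optimal up to a polynomial in $d$ whenever $d\ge\log(1/\varepsilon)$ and $\varepsilon\le c$.

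## 6. Possible extensions of AUDIT

**Unknown accuracy and adaptive adversaries.** AUDIT takes $\varepsilon$ as an input, and its analysis assumes an oblivious adversary. We have not removed either assumption.

**Other loss classes.** The ramps of Theorem 3 are neither smooth nor strongly convex. Either restriction may change the exponent and the critical dimension.

**Computation.** Our guarantees count evaluations only, and we make no claim about running time.

## Appendix A. Upper bound in the general adversarial case

**Lemma 7.** Let $Y=g(X)+\xi$, with $|g|\le1$ and noise as in Section 2. Let $Z=Yw(X)$, where $|w|\le N$ and $\mathbb E|w(X)|\le2$. For $|\lambda|\le1/(2N)$,
$$\mathbb Ee^{\lambda Z}\le1+\lambda\mathbb EZ+5N\lambda^2.$$
If these assumptions hold conditionally on the past in each of $m$ rounds, then for $0<h\le1$ and either sign,
$$\mathbb P\Big(\pm\sum_t(Z_t-\mathbb E_{t-1}Z_t)>mh\Big)\le e^{-mh^2/(20N)}.$$

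*Proof.* Integrating out the noise gives $\mathbb Ee^{\lambda Z}\le\mathbb Ee^a$, where $a=\lambda gw+\lambda^2w^2/2$ and $|a|\le\frac54|\lambda w|<1$. Now use $e^a\le1+a+a^2$ and $\mathbb Ew^2\le2N$. The tail bound is Chernoff's bound with $\lambda=h/(10N)$. ∎

Let $\alpha=\varepsilon/12$ and $\beta=\alpha/d$. For $\phi\in\mathcal F$ and $\theta\in\mathbb R^d$, define a density on $\mathcal K$ by
$$\pi_{\phi,\theta}(y)=\exp\Big(\frac{\langle\theta,y\rangle-\phi(y)-|y|^2/2-\Lambda_\phi(\theta)}\beta\Big),$$
where $\Lambda_\phi(\theta)$ is the normalizing term. The mean of this density is $\nabla\Lambda_\phi(\theta)$.

For $x$ in the interior of $\mathcal K$, the function $\theta\mapsto\langle\theta,x\rangle-\Lambda_\phi(\theta)$ tends to $-\infty$ at infinity. It therefore attains its maximum $\Lambda^*_\phi(x)$ at some $\theta_x$, and $k_x=\pi_{\phi,\theta_x}$ has mean $x$.

Let $k'_x$ be the density of $(x+S)/2$ for $S\sim k_x$. Let $p_\phi$ be the average of $\pi_{\phi,\theta}$ over $\theta$ uniform in $(4/r)B$. Write $k[g]=\int gk$, and set $N=(64e^3/(r^2\alpha))^{d/2}$.

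**Lemma 8.** For $x\in(1-\alpha)\mathcal K$, we have $k_x[\phi]-\phi(x)\le\alpha$ and $\max\{k_x,k'_x\}\le Np_\phi$.

*Proof.* The function $\psi=-\log k_x$ is convex on $\mathcal K$. We use the classical inequalities (cf. Fradelizi, 1997)
$$\psi(x)\le k_x[\psi]\le\min\psi+d.\tag{1}$$
The first is Jensen's inequality. For the second, let $y_0$ minimize $\psi$ and let $S'=(1-u)S+uy_0$. The entropy of $S'$ is $k_x[\psi]+d\log(1-u)$. By Gibbs' inequality, it is at most $\mathbb E\psi(S')\le(1-u)k_x[\psi]+u\min\psi$. Rearrange, divide by $u$, and let $u\downarrow0$.

By (1), $k_x[\psi]-\psi(x)\le d$. The affine part of $\psi$ contributes zero to this difference, and the quadratic part contributes a nonnegative amount. Hence $k_x[\phi]-\phi(x)\le\beta d=\alpha$.

If $\theta_x\ne0$, the point $x'=x+\alpha r\theta_x/|\theta_x|$ lies in $\mathcal K$. Since $\phi+|\cdot|^2/2$ is $2$-Lipschitz, the inequality $\psi(x)-\psi(x')\le d$ gives $\alpha r(|\theta_x|-2)\le\alpha$. Thus $|\theta_x|\le3/r$.

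Marginals of log-concave functions are log-concave (Prékopa, 1973). Therefore
$$\Lambda_\phi(\theta)-|\theta|^2/2=\beta\log\int_{\mathcal K}e^{-(\phi(y)+|y-\theta|^2/2)/\beta}\,dy$$
is concave. For $\zeta$ uniform in $\sqrt\alpha B$, this gives $\mathbb E\Lambda_\phi(\theta_x+\zeta)\le\Lambda_\phi(\theta_x)+\alpha/2$. By Jensen's inequality,
$$p_\phi\ge(r\sqrt\alpha/4)^d\,\mathbb E\pi_{\phi,\theta_x+\zeta}\ge(r\sqrt\alpha/4)^de^{-d/2}k_x.$$
Finally, log-concavity and (1) give
$$k'_x(y)=2^dk_x(2y-x)\le2^dk_x(y)^2/k_x(x)\le(2e)^dk_x(y).\qquad∎$$

**The TILT algorithm.** Let $\mathcal X$ be an $\alpha$-net of $(1-\alpha)\mathcal K$ with $|\mathcal X|\le(3/\alpha)^d$, and let $\lambda=\alpha/(5N)$. In round $t$:

1. Form the distribution $q_t(x)\propto\exp(\lambda\sum_{s<t}\hat b_s(x))$ on $\mathcal X$.
2. Choose $\phi_t\in\mathcal F$ maximizing $\sum_xq_t(x)(\Lambda^*_\phi(x)-\phi(x))$. A measurable choice exists, because $\mathcal F$ is compact in the supremum norm and the objective is continuous.
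3. Play $X_t\sim p_{\phi_t}$. With $k_x,k'_x$ defined from $\phi_t$, set
$$\hat f_t(x)=Y_t\frac{k'_x(X_t)}{p_{\phi_t}(X_t)},\qquad \hat b_t(x)=Y_t\frac{k_x(X_t)-k'_x(X_t)}{p_{\phi_t}(X_t)}.$$

At the end, recommend a minimizer of $\sum_t\hat f_t$ on $\mathcal X$.

**Proof of Theorem 1.** Let $b_t(x)=k_x[f_t]-k'_x[f_t]$, the conditional mean of $\hat b_t(x)$. Convexity gives $f_t(x)\le k'_x[f_t]\le(f_t(x)+k_x[f_t])/2$. Hence
$$0\le k'_x[f_t]-f_t(x)\le b_t(x)\le k_x[f_t]-f_t(x).\tag{2}$$

Hold the vectors $\theta_x$ of $\phi_t$ fixed, and put $\phi^u=\phi_t+u(f_t-\phi_t)\in\mathcal F$. By the choice of $\phi_t$, the function
$$u\mapsto\sum_xq_t(x)\big(\langle\theta_x,x\rangle-\Lambda_{\phi^u}(\theta_x)-\phi^u(x)\big)$$
is maximized on $[0,1]$ at $u=0$. Its derivative there is nonpositive. Together with Lemma 8, this gives
$$\sum_xq_t(x)\big(k_x[f_t]-f_t(x)\big)\le\sum_xq_t(x)\big(k_x[\phi_t]-\phi_t(x)\big)\le\alpha.$$
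By (2), $\sum_xq_t(x)b_t(x)\le\alpha$.

Let $\Phi_t=\sum_x\exp(\lambda\sum_{s\le t}\hat b_s(x))$. Lemma 7 gives $\mathbb E_{t-1}\Phi_t\le e^{2\lambda\alpha}\Phi_{t-1}$. Apply Markov's inequality to $\Phi_n$, and the tail bound of Lemma 7 with $h=2\alpha$. Outside an event of probability $4|\mathcal X|e^{-n\alpha^2/(5N)}$, every $x\in\mathcal X$ satisfies
$$\sum_t\hat b_t(x)\le3\alpha n,\qquad\sum_t\big(b_t(x)-\hat b_t(x)\big)\le2\alpha n,\qquad\Big|\sum_t\big(\hat f_t(x)-\mathbb E_{t-1}\hat f_t(x)\big)\Big|\le2\alpha n.$$
By (2), $\frac1n\sum_t\hat f_t-\bar f$ then takes values in $[-2\alpha,7\alpha]$ on $\mathcal X$. Since $\min_{\mathcal X}\bar f\le\min_{\mathcal K}\bar f+2\alpha$, the recommendation has gap at most $11\alpha<\varepsilon$. ∎

## Appendix B. Change of measure

Consider two sequences $\mathbf g,\mathbf f$ observed with Gaussian noise of variance $\sigma^2$. The relative entropy between the laws of the learner's actions, observations and outputs is
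$$D(\mathbb P_{\mathbf g}\Vert\mathbb P_{\mathbf f})=\frac1{2\sigma^2}\sum_t\mathbb E_{\mathbf g}\big(g_t(X_t)-f_t(X_t)\big)^2.$$
Writing $D$ for this quantity, every event $E$ satisfies
$$\mathbb P_{\mathbf g}(E)\log\frac1{\mathbb P_{\mathbf f}(E)}\le D+\log2,\qquad\mathbb P_{\mathbf g}(E^c)+\mathbb P_{\mathbf f}(E)\ge\tfrac12e^{-D}.\tag{3}$$
These facts are the chain rule, data processing and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Chapters 14 and 15).

In Appendices C and D, we rescale space and losses by $1/r$. The domain then lies between $B$ and $B/r$, and the noise has variance $r^{-2}$. We keep the symbol $\varepsilon$ for the rescaled accuracy $\varepsilon/r$. Each loss below is convex and $1$-Lipschitz on $\mathbb R^d$, and is bounded in absolute value by $\max\{1,|x|\}$. It therefore belongs to $\mathcal F$ once the scaling is undone.

## Appendix C. Lower bound in the general adversarial case

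**Proof of Theorem 2.** Let $\rho=10\sqrt\varepsilon\le1/8$ and $m=\lfloor n/2\rfloor\ge n/3$. Define $F(x)=|x|^2/2$ on $B$ and $F(x)=|x|-1/2$ elsewhere.

There are at least $(12\rho)^{-d}$ disjoint open balls of radius $3\rho$ with centers in $B/2$. When the first $m$ losses equal $F$, one of these balls receives at most $m(12\rho)^d$ of the first $m$ actions in expectation. Call its center $z$. Write $w=x-z$, and define the affine function
$$\ell(x)=F(z)+\langle z,w\rangle+\rho^2+\rho w_1.$$
The function $\ell-F$ is concave, and on $B$ it equals $(3\rho^2-|w-\rho e_1|^2)/2$. It is therefore at most $3\rho^2/2$, and it is positive only inside the chosen ball.

Let $\mathbf g$ consist of $m$ copies of $F$, then $m$ copies of $-\langle z,\cdot\rangle$, and a final zero loss if $n$ is odd. Obtain $\mathbf f$ by replacing $F$ with $\max\{F,\ell\}$. On $B$, up to an additive constant,
$$\bar g=\frac mn\cdot\frac{|w|^2}2,\qquad\bar f=\frac mn\max\Big\{\frac{|w|^2}2,\ \rho^2+\rho w_1\Big\}.$$

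By convexity, every $\varepsilon$-minimizer of $\bar g$ has $|w|\le\sqrt{6\varepsilon}\le\rho/4$. At such a point the displayed maximum is at least $3\rho^2/4$, whereas at $w=-\rho e_1/2$ it equals $\rho^2/2$. So the point has gap at least $\rho^2/12>\varepsilon$ for $\bar f$, and no recommendation is correct for both sequences.

The relative entropy is at most $\frac12m(12\rho)^d(3\rho^2/2)^2\le n(12\rho)^{d+4}$. The second inequality in (3) finishes the proof. ∎

## Appendix D. Lower bound in the best of both worlds

**Proof of Theorem 3.** The stationary losses $2\varepsilon x_1$ and $-2\varepsilon x_1$ have no common $\varepsilon$-minimizer, and their relative entropy is at most $8n\varepsilon^2$. The concluding step below, applied to this pair, proves the theorem with exponent $2$. It remains to obtain the exponent $3(d+3)/(d+7)$.

*Construction.* Set
$$s=\tfrac12\varepsilon^{4/(d+7)},\qquad\eta=2\varepsilon/s=4\varepsilon^{(d+3)/(d+7)}.$$
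Since $\eta\le4\sqrt\varepsilon$, we may assume $\eta\le1/9$.

Take a maximal $\sqrt{2s}$-separated subset of the unit ball of $\mathbb R^{d-1}$ and lift it to the upper unit hemisphere. This gives a set $\mathcal U$ of $M\ge(2s)^{-(d-1)/2}$ unit vectors with $\langle u,v\rangle\le1-s$ whenever $u\ne v$. Define
$$g_0(x)=\tfrac14\max\Big\{0,\ 2(|x|-1),\ \max_{v\in\mathcal U}\big(\langle v,x\rangle-1+s\big)\Big\}.$$
For $u\in\mathcal U$, let $g_u$ be the same expression with the term $v=u$ omitted.

On $D_u=\{g_0>g_u\}$, the term of $u$ is the unique largest one. Hence the sets $D_u$ are disjoint. Also, $x\in D_u$ implies $|x|-1+s>2(|x|-1)$, that is, $|x|<1+s$. Therefore
$$0\le g_0-g_u\le\tfrac s2\mathbf 1_{D_u}.$$

Let $m=\lceil9\eta n\rceil\le n$. Choose $u$ such that, when the first $m$ losses equal $g_0$, the set $D_u$ receives at most $m/M$ of the first $m$ actions in expectation. The stochastic problem is
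$$f=g_u-\eta\langle u,\cdot\rangle.$$
The sequence $\mathbf g$ equals $g_0$ for $m$ rounds and $f$ afterward.

*No recommendation is correct for both.* The separation of $\mathcal U$ gives $g_u(u)=0$, so $\min f\le-\eta$. As $g_u\ge0$, every $\varepsilon$-minimizer $x$ of $f$ satisfies $\langle u,x\rangle\ge1-s/2$. Thus $y=\langle u,x\rangle-1+s$ is at least $s/2$.

Compare $x$ with $x'=(1-s)u$. We have $g_0(x)\ge y/4$ and $g_0(x')=g_u(x')=0$. Hence
$$\bar g(x)-\bar g(x')\ge\Big(\frac m{4n}-\eta\Big)y\ge\frac{5\eta}4\cdot\frac s2>\varepsilon.$$

*Relative entropy.* The two games differ only in the first $m$ rounds, during which $\mathbf g$ equals $g_0$. Our choice of $s$ gives
$$s^2/M\le\tfrac14(2s)^{(d+3)/2}=\eta^2/64.$$
Since $r|X_t|\le1$, it follows that
$$D(\mathbb P_{\mathbf g}\Vert\mathbb P_f)\le m\eta^2+\frac{ms^2}{4M}\le2m\eta^2\le18n\eta^3+\frac1{40}.$$
Here $18\eta^3=1152\,\varepsilon^{3(d+3)/(d+7)}$.

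*Conclusion.* Let $E$ be the event that $A=0$ or that $\hat x$ is not an $\varepsilon$-minimizer of $f$. Then $\mathbb P_f(E)=e^+_f$. On $E^c$, the learner certifies a point that is incorrect for $\mathbf g$. So $e^-_{\mathbf g}\le1/2$ implies $\mathbb P_{\mathbf g}(E)\ge1/2$. The first inequality in (3) now gives $e^+_f\ge\frac14e^{-2D}$. The theorem follows because $\frac14e^{-1/20}>\frac15$. ∎

## Appendix E. Upper bound in the best of both worlds

### E.1 The search procedures

Fix $f\in\mathcal F$. Write $\Delta=f-\min f$ and $L(\tau)=\{x\in\mathcal K:\Delta(x)\le\tau\}$.

The procedures of this subsection are deterministic and use an oracle. A query $(x,\tau)$ returns a number within $\tau$ of $f(x)$ and has *cost* $\lceil\tau^{-2}\rceil$. Section E.3 implements the oracle by averaging.

**Lemma 9 (Minimization).** Let $D\subseteq\mathcal K$ be nonempty, compact and convex, and let $\tau\in(0,1]$. At cost at most $C_d\tau^{-2}\log^{3d}(3/\tau)$, one can find $x\in D$ and a number $y$ that is within $\tau$ of both $f(x)$ and $\min_Df$.

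*Proof.* We induct on the number of free coordinates. With none, one query suffices.

Otherwise, let $g(t)$ be the minimum of $f$ on the slice of $D$ where the first free coordinate equals $t$. This function is convex on an interval $[t_-,t_+]$ and takes values in $[-1,1]$. Put $i=\lceil\log_{3/2}(8/\tau)\rceil$ and $\rho=\tau/(4i+2)$. By induction, we can evaluate $g$ to within $\rho$.

Evaluate $g$ at the two points $t_1<t_2$ that trisect the current interval, and discard the outer third adjacent to the larger answer. Suppose that the left third is discarded, so that $g(t_1)\ge g(t_2)-2\rho$. Convexity then gives $g\ge g(t_1)-2\rho$ on that third. The other case is symmetric. Each step thus raises the infimum over the current interval by at most $2\rho$.

After $i$ steps, take any $t_0$ in the remaining interval, and set
$$\zeta=2(2/3)^i\le\tau/4,\qquad t'=(1-\zeta)t_0+\zeta(t_-+t_+)/2.$$
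For every $t$ in the remaining interval, $t'=(1-\zeta)t+\zeta w$ for some $w\in[t_-,t_+]$. Hence $g(t')\le g(t)+2\zeta$.

Return the output of the inner procedure on the slice $t'$. The total error is at most $(2i+1)\rho+2\zeta\le\tau$. We made $2i+1$ inner calls at accuracy $\rho$, which gives the cost bound. ∎

**Lemma 10 (Optimization over a level set).** Let $\tau\ge\alpha$ and $\zeta\in(0,1]$. Let $G$ be a known continuous convex function such that $G^*=\min_{L(\tau)}G$ lies in $[-9,9]$. At cost $\tilde O((1+\tau^{-2})\log(3/\zeta))$, one can find $v\in L(3\tau)$ with $G(v)\le G^*+\zeta$.

*Proof.* We use Lemma 9 with accuracy $\min\{\tau,1\}/2$. Let $y_{\mathcal K}$ be its value on $\mathcal K$, and let $(x_t,y_t)$ be its output on $D_t=\mathcal K\cap\{G\le t\}$. Accept the threshold $t$ if $D_t\ne\emptyset$ and $y_t\le y_{\mathcal K}+2\tau$.

Every $t\ge G^*$ is accepted, and every accepted $t$ has $x_t\in L(3\tau)$. Bisect $[-10,9]$, moving the upper end on acceptance and the lower end on rejection. The upper end is always accepted, and the lower end stays below $G^*$. Once the ends are within $\zeta$, return the point associated with the upper end. ∎

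**Lemma 11 (Polytope).** Let $h\in[\alpha,1]$ and $\zeta\in(0,1]$. Suppose that $L(\alpha)\subseteq\{\|x-z\|\le1\}$ for a known point $z$ and a known inner-product norm. One can find $V\subseteq L(3h)$ with $|V|\le C_d\zeta^{-(d-1)/2}$ such that every point of $L(\alpha)$ is within $\|\cdot\|$-distance $\zeta$ of $\operatorname{conv}V$. The cost is $\tilde O(\zeta^{-(d-1)/2}h^{-2}\log(3/\zeta))$.

*Proof.* Take a $\sqrt\zeta$-net of the sphere $\{\|y-z\|=2\}$ of size at most $C_d\zeta^{-(d-1)/2}$. For each net point $y$, apply Lemma 10 with $\tau=h$ and $G=\|\cdot-y\|^2$. Let $V$ consist of the outputs $v_y$.

Fix $x\in L(\alpha)$ and a unit vector $u$. The ray from $x$ in direction $u$ meets the sphere at $x+tu$ for some $t\ge1$. Choose a net point $y=x+tu+e$ with $\|e\|^2\le\zeta$. Expanding $\|v_y-y\|^2\le\|x-y\|^2+\zeta$ in the given inner product yields
$$2t\langle v_y-x,u\rangle\ge\|v_y-x\|^2-2\langle v_y-x,e\rangle-\zeta\ge-2\zeta.$$
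So for every unit vector $u$, some $v\in V$ has $\langle x-v,u\rangle\le\zeta$. By separation, $x$ is within $\zeta$ of $\operatorname{conv}V$. ∎

**Lemma 12 (Simplex).** Let $\eta\in[\alpha,1]$ and $\kappa=3^{-d}/(2d^2)$. At cost $\tilde O(\eta^{-2})$, one can find $x_0,\dots,x_d\in L(3^d\eta)$, with centroid $z$, and an inner-product norm such that
$$L(\eta)\subseteq\{\|x-z\|\le1\},\qquad\{\|x-z\|\le\kappa\}\subseteq\operatorname{conv}\{x_0,\dots,x_d\}.$$

*Proof.* Find $x_0\in L(\eta)$ by Lemma 9. For $i=1,\dots,d$, put $\tau_i=3^{d-i}\eta$ and choose a Euclidean unit vector $u_i$ orthogonal to $x_l-x_0$ for all $l<i$. Let
$$w_i=\max_{x\in L(\tau_i)}|\langle u_i,x-x_0\rangle|.$$
If $x^*$ minimizes $f$, then $L(\eta)$ contains $(1-\eta/2)x^*+(\eta r/2)B$. Hence $w_i\ge\eta r/2$.

Apply Lemma 10 to each of $\pm\langle u_i,\cdot-x_0\rangle$, with level $\tau_i$ and precision $\eta r/4$. One of the two outputs is a point $x_i\in L(3\tau_i)$ with $|\langle u_i,x_i-x_0\rangle|\ge w_i/2$. In particular, the vectors $x_i-x_0$ form a basis.

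Take $x\in L(\eta)$ and write $x-x_0=\sum_lc_l(x_l-x_0)$. The point $x$ and all $x_l$ with $l>i$ belong to $L(\tau_i)$. Taking the inner product with $u_i$ therefore gives
$$|c_i|\le2\Big(1+\sum_{l>i}|c_l|\Big).$$
By backward induction, $1+\sum_l|c_l|\le3^d$.

Define $\|\sum_lc_l(x_l-x_0)\|=3^{-d}|c|$. The coefficient vector of $z-x_0$ has Euclidean length at most one, which gives the first inclusion. The second holds because the standard simplex contains the ball of radius $1/(2d^2)$ around its centroid. ∎

Put $a=(d+3)/2$ and
$$W(h)=\min\big\{h^{-a},\ \alpha^{-2}(\alpha/h)^{4/a}\big\}.$$

**Proposition 13.** For $h\in[\alpha,1]$, one can find a finite set $V$, a point $z\in\mathcal K$ and a weight $\sigma\in[0,1/(2J)]$ such that:

1. $V\subseteq L(3^dh)$ and $\sigma\Delta(z)\le\alpha/(4J)$.
2. For every $x\in L(\alpha)$, the point $(1-\sigma)x+\sigma z$ is within Euclidean distance $h$ of $\operatorname{conv}V$.
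3. Both the cost and $|V|/h^2$ are $\tilde O(W(h))$.

Moreover,
$$(h/\alpha)\,W(h)\le\alpha^{-\gamma_d}.\tag{4}$$

*Proof.* If the first term of $W(h)$ is the smaller one, apply Lemma 11 with the Euclidean norm, $z=0$ and $\zeta=h$. Take $\sigma=0$.

Otherwise, let $s=(\alpha/h)^{2/a}$ and $\eta=\alpha/s$. Since $a\ge2$, we have $\alpha\le\eta\le h$. Apply Lemma 12 at level $\eta$, and set $\sigma=s/(4J3^d)$. Then apply Lemma 11 in the resulting norm, with $\zeta=\kappa\sigma$. Let $V$ be its output together with $x_0,\dots,x_d$. Claim 1 follows because $\eta\le h$ and $\Delta(z)\le3^d\eta$.

Every $x\in L(\alpha)$ can be written as $v+e$, with $v\in\operatorname{conv}V$ and $\|e\|\le\kappa\sigma$. Then
$$(1-\sigma)x+\sigma z=(1-\sigma)v+\sigma\Big(z+\frac{1-\sigma}\sigma e\Big).$$
The point in the last parentheses lies in the simplex. So the right side lies in $\operatorname{conv}V$, which proves claim 2.

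The simplex costs $\tilde O(s^2/\alpha^2)$. We have $|V|=\tilde O(s^{2-a})$, and the polytope costs $\tilde O(s^{2-a}h^{-2})$. Claim 3 follows from
$$s^{2-a}h^{-2}=s^2/\alpha^2=\alpha^{-2}(\alpha/h)^{4/a}.$$

To prove (4), note that
$$(h/\alpha)W(h)=\min\big\{\alpha^{-1}h^{1-a},\ \alpha^{-2}(h/\alpha)^{1-4/a}\big\}.$$
If $d\le5$, then $a\le4$ and the second term is at most $\alpha^{-2}$. If $d>5$, the first term decreases in $h$ and the second increases. They meet at $h=\alpha^{2/(a+2)}$, where both equal $\alpha^{-3a/(a+2)}=\alpha^{-3(d+3)/(d+7)}$. ∎

### E.2 The compete task

Let $\ell_i\in\mathcal F$ be the average of the four losses in block $i$, and let $\bar\ell=\frac1T\sum_i\ell_i$. A task that chooses $x$ in block $i$ observes $\ell_i(x)$ plus centered noise. Given the earlier blocks, the law of this noise depends only on $(i,x)$. It is sub-Gaussian with variance proxy $2$, and with proxy $1$ in the stochastic case.

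We use Theorem 1 of Fokkema et al. (2024). It concerns $m$ obliviously chosen convex losses with values in $[0,1]$ on a convex body, observed with conditionally centered noise satisfying $\mathbb Ee^{\xi^2}\le2$ conditionally. It provides an algorithm whose regret is at most $d^{3.5}\sqrt m\,\mathrm{polylog}(m,d,1/\delta)$ with probability at least $1-\delta$.

After an affine rescaling of the observations, this theorem gives an integer $m_0$ with
$$54\alpha^{-2}\le m_0\le Cd^7\alpha^{-2}\log^C(3d/\varepsilon)$$
and the following property. For any $m\ge m_0$, losses in $\mathcal F$ and noise with proxy $2$, the average regret is at most $\alpha/2$ with probability at least $1-e^{-9}/d$.

Let $Q=\lfloor T/m_0\rfloor\ge1$ and $m=\lfloor T/Q\rfloor\ge m_0$. Divide the first $mQ$ blocks into $m$ consecutive groups of size $Q$. In each group, an independent uniform permutation assigns one block to each of $Q$ independent copies of the regret minimizer. The statistic $R$ is a median of the copies' average observations.

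**Lemma 14.** For every sequence, $\mathbb P(R>\min\bar\ell+5\alpha)\le2e^{-Q}$. For every stochastic problem, $\mathbb P(R<\min f-\alpha)\le e^{-Q}$.

*Proof.* Let $x^*$ minimize $\bar\ell$. Let $\mu_k$ be the average of $\ell_i(x^*)$ over the blocks of copy $k$, and let $\mu$ be the average of the $\mu_k$. Fewer than $Q\le\alpha T$ blocks are unused, so $\mu\le\min\bar\ell+2\alpha$.

Given the assignment of blocks to copies, the copies face fixed losses and run independently. The average noise of a copy exceeds $\alpha$ with probability at most $e^{-m\alpha^2/4}\le e^{-9}$. Hence its average observation exceeds $\mu_k+2\alpha$ with probability at most $2e^{-9}\le e^{-8}$. The probability that at least $Q/4$ copies do so is at most $2^Qe^{-2Q}\le e^{-Q}$.

Next, fix a set $S$ of copies. In each group it receives a uniformly random subset of the blocks. Hoeffding's (1963) bound on the moment generating function for sampling without replacement gives
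$$\mathbb P\Big(\sum_{k\in S}(\mu_k-\mu)>\alpha|S|\Big)\le e^{-\alpha^2m|S|/2}.$$
By a union bound over $S$, the probability that at least $Q/4$ copies have $\mu_k>\mu+\alpha$ is at most $e^{-Q}$.

Outside these two events, fewer than half of the copies have average observation above $\mu+3\alpha$. This proves the first claim.

In the stochastic case, $R<\min f-\alpha$ requires at least half of the copies to have average noise below $-\alpha$. This has probability at most $2^Qe^{-9Q/2}\le e^{-Q}$. ∎

### E.3 Proof of Theorem 4

Write $\gamma=\gamma_d$, and choose a sufficiently large $P_0=\tilde O(1)$. If $n\le P_0\varepsilon^{-\gamma}$, AUDIT runs only TILT and never certifies. The theorem then holds for any $P\ge2P_0$. From now on $n>P_0\varepsilon^{-\gamma}$, so that $n\ge6/\alpha$ and all integer parts below are positive.

Call an event *negligible* if its probability is at most $\tilde O(\varepsilon^{-2})\exp(-\tilde\Omega(n\varepsilon^\gamma))$. Such a bound has the form stated in the theorem, since
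$$\min\{1,Ke^{-y}\}\le2e^{-y/\log_2K}\qquad\text{for }K\ge2.$$
The phase lengths satisfy
$$\sum_{j<J}T_jh_j\le\frac{\alpha T}{3^{d+1}},\qquad\min\{T_{j-1},T_j\}=\tilde\Omega(n\alpha/h_j)\quad(1\le j\le J).\tag{5}$$

**Implementing the oracle.** For $1\le j<J$, let $W_j=\tilde O(W(h_j))$ be the cost bound of Proposition 13. Let $W_J=\tilde O(\alpha^{-2})$ be the cost bound for finding $x^\circ$ by Lemma 9.

In phase $j-1$, answer a query $(x,\tau)$ with the average of $\lfloor T_{j-1}/W_j\rfloor\lceil\tau^{-2}\rceil$ observations at $x$. If a procedure would exceed its cost or size bound, or cannot carry out a step, it returns the defaults $V=\{0\}$, $z=0$, $\sigma=0$, or $x^\circ=0$. This cannot happen while its answers are accurate.

On a stochastic problem, the probability that phase $j-1$ contains an inaccurate answer is at most $2W_j\exp(-\lfloor T_{j-1}/W_j\rfloor/2)$. By (4) and (5), the union of these events over $j$ is negligible.

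**Accuracy of the checks.** Let $G_j$ be the sum of the $\ell_i$ over phase $j$. The set $V_j$ is fixed before this phase begins. For any sequence, Lemma 7 applied to the halved observations gives
$$|\hat G_j(v)-G_j(v)|\le T_jh_j\quad\text{for all }v\in V_j,\tag{6}$$
except with conditional probability $2|V_j|\exp(-T_jh_j^2/(80|V_j|))$. By Proposition 13, (4) and (5), the event that (6) fails for some $j$ is negligible.

**The adversarial case.** Suppose that (6) holds for all $j$, that $R\le\min\bar\ell+5\alpha$, and that AUDIT certifies. The function $G_j$ is convex and $T_j$-Lipschitz, and $\tilde x$ is within $h_j$ of $\operatorname{conv}V_j$. Hence
$$G_j(\tilde x)\le\max_{v\in V_j}\hat G_j(v)+2T_jh_j.$$
Also, $G_0(\tilde x)\le T_0$. Summing over the phases and using (5),
$$\bar\ell(\tilde x)\le U+3\alpha\le R+6\alpha\le\min\bar\ell+11\alpha.$$
At most three rounds lie outside the blocks, and they add at most $6/n\le\alpha$ to the gap. So $\Delta(\tilde x)\le\varepsilon$. Together with Lemma 14, this shows that a false certificate is negligible, which is the bound on $e^-_{\mathbf f}$.

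The fallback task faces the losses $\ell_i/2\in\mathcal F$ with admissible noise. When it succeeds, it returns an $\varepsilon/2$-minimizer of $\bar\ell$, and hence an $\varepsilon$-minimizer of $\bar f$. Therefore $e_{\mathbf f}$ is at most $e^-_{\mathbf f}$ plus the bound of Theorem 1 for horizon $T$ and accuracy $\varepsilon/4$. Since $\gamma\le d/2+3/2$, we have $\varepsilon^\gamma/P\ge c_d\varepsilon^{d/2+2}$. This gives the bound on $e_{\mathbf f}$.

**The stochastic case.** Outside a negligible event, all oracle answers are accurate, (6) holds for all $j$, and $R\ge\min f-\alpha$. Assume these three facts.

By convexity and claim 1 of Proposition 13, $\Delta(\tilde x)\le\alpha/4+\alpha/4=\alpha/2$.

For $1\le j<J$, write $\tilde x=(1-\sigma_j)x'+\sigma_jz_j$. Here $x'$ is a convex combination of $x^\circ$ and the other points $z_l$. The same computation gives
$$\Delta(x')\le\frac{\alpha/2}{1-\sigma_j}\le\alpha.$$
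Claim 2 of Proposition 13 therefore gives the distance condition for phase $j$. The condition for phase $J$ is trivial.

Finally, $1\le\min f+2h_0$, and $V_j\subseteq L(3^dh_j)$ for $1\le j<J$. By (5) and (6),
$$U\le\min f+\frac{3^d+1}T\sum_{j<J}T_jh_j+\frac{3\alpha}2\le\min f+2\alpha\le R+3\alpha.$$
So AUDIT certifies $\tilde x$, which is correct. This proves the bound on $e^+_f$. ∎

## Appendix F. Polynomial dependence on the dimension

**A stochastic search.** Given $b\,m_0$ observations of a stochastic problem, run $b$ independent copies of the regret minimizer of Section E.2, each with horizon $m_0$. Let $y_k$ be the average action of copy $k$. By convexity, $y_k\in L(\alpha/2)$ except with probability $\delta_0=e^{-9}/d$.

Put $q=\lceil b/(d+1)\rceil$. The probability that at least $b/(d+1)$ copies fail is at most
$$\binom bq\delta_0^q\le(eb\delta_0/q)^q\le e^{-b/(d+1)}.$$

Consider the sets $\operatorname{conv}\{y_k:k\in S\}$, where $S$ omits fewer than $b/(d+1)$ indices. Any $d+1$ of these sets share one of the points $y_k$. By Helly's theorem, they all share a point $\tilde x$. If fewer than $b/(d+1)$ copies fail, one of the sets lies in the convex set $L(\alpha/2)$. Hence $\tilde x\in L(\alpha/2)$.

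Spending the whole budget on this search gives $e_f\le2\exp(-n\varepsilon^2/P')$. This is the stochastic benchmark used in Corollary 5.

**Proof of Theorem 6.** Run AUDIT with $J=1$, $h_0=1$, $h_1=\alpha$ and $T_0=\lfloor\alpha T/9\rfloor$. In phase $0$, compute $\tilde x$ by the search above with $b=\lfloor T_0/m_0\rfloor$, and set $V_1=\{\tilde x\}$. If $b=0$, run only TILT and never certify, in which case the bounds are immediate.

The adversarial argument of Section E.3 applies unchanged. Now (6) fails with probability at most $2e^{-cn\varepsilon^2}$, and Lemma 14 contributes at most $2e^{-cn/m_0}$. This gives the bounds on $e^-_{\mathbf f}$ and $e_{\mathbf f}$.

On a stochastic problem, the search fails with probability at most $e^{-cn\varepsilon/(dm_0)}$. If it succeeds and (6) holds, then
$$U\le\min f+2\alpha/9+3\alpha/2\le\min f+2\alpha.$$
By Lemma 14, the learner then certifies the correct point $\tilde x$, except with probability $e^{-cn/m_0}$. The bound on $m_0$ gives the stated bound on $e^+_f$. ∎
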